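# The Optimal Subsample for an Unknown Hypothesis Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set is to be reduced to $m$ examples with the help of a cheap pilot model, for a learner whose set of $N$ hypotheses is not yet known. We determine the minimax excess risk of this problem, including its constant. For a calibrated pilot classifier with error rate $R$ and exponential risk $Z$, it is asymptotically $(R+Z/2)\sqrt{\ln N/(2m)}$ at all subsampling rates up to $R+Z/2$. It is attained by sampling in proportion to the clipped exponential loss, with no minimum sampling probability, and no other encoding of the same length does better. The gain requires an improper learner: if the output must belong to the hypothesis set, uniform subsampling is already optimal. One importance-weighted ERM, cascaded with the pilot, comes within a factor of two of the optimum. For every loss on finite alphabets we also obtain a single-letter rate–distortion formula.

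## 1. Introduction

A large data set is often subsampled once, before anyone has decided which models will be fitted to it. Mineiro and Karampatziakis (2013) proposed to guide this step with a simple compressing hypothesis, which we call the pilot. They keep each example with probability proportional to the pilot's loss, subject to a floor $P_{\min}$. They then apply importance-weighted empirical risk minimization (ERM) over an unknown set of $N$ hypotheses that contains the pilot. With $n$ original examples and pilot risk $R$, their excess risk bound contains a term of order $\sqrt{R\ln N/(P_{\min}n)}$. The order $1/\sqrt n$ therefore survives down to a subsampling rate of about $R$, which they liken to a threshold for lossless compression.

The analogy invites the question that a coding theorem would answer. Given the pilot, what is the least excess risk that any reduction of the data can guarantee, and which reduction attains it?

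The answer depends on whether the learner must output a member of the hypothesis set. If it must, the pilot is useless in the worst case, and nothing improves on uniform subsampling, even by a constant factor. If it need not, loss-proportional subsampling is exactly optimal, provided that the floor is removed and the loss used for sampling is $\min\{1,e^{-yf(x)}\}$, where $f$ is the pilot's calibrated score. The threshold then becomes $(R+Z/2)^2$, where $Z=\mathbb E e^{-Yf(X)}$. This can be of order $R^2$.

### 1.1 Relation to Prior Work

Optimal subsampling with a pilot is well developed when the final model is known. Examples are local case-control sampling (Fithian and Hastie, 2014), influence-based designs (Wang et al., 2018; Ting and Brochu, 2018), the biased designs of Kolossov et al. (2023), and the kernel designs of Vayness and Sangnier (2026). These works optimize or analyze the asymptotic error of a specified estimator. The guarantees of Citovsky et al. (2023) and Hanneke et al. (2025) also use a selector that knows the hypothesis set. So does the active learner of Hanneke (2025), which interactively saves a factor proportional to the best error rate in the leading term. Our sampler acts once and never sees the hypothesis set. We know of no earlier minimax result for that problem.

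On the negative side, Ayed and Hayou (2023) show that keeping only the top-scoring examples can be inconsistent. Liberty et al. (2016) show that uniform sampling is an essentially optimal sketch for itemset frequencies. Our lower bounds also cover arbitrary sketches, but they concern excess risk, depend on the pilot, and have sharp constants.

Several ingredients are borrowed. The weights $\min\{1,e^{-yf}\}$ are those of MadaBoost (Domingo and Watanabe, 2000). Square-root allocation goes back to Neyman (1934), and Sawade et al. (2010) use it to evaluate a single classifier. Our learner is the aggregating algorithm of Vovk (1990), with an offset and an online-to-batch conversion in the manner of Audibert (2009). For unweighted data its constant appears in Cesa-Bianchi et al. (1997). Our analysis of ERM follows Catoni (2007) and the one-sided estimates of Neu (2015) and Sakhi et al. (2024). Reverting to a baseline where data are scarce is familiar in offline reinforcement learning (Laroche et al., 2019). The lower bound uses the density-restoring partition of Göös et al. (2017); compare the presampling argument of Coretti et al. (2018).

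### 1.2 Contributions

We give a sampling strategy with a finite-sample guarantee that has no lower-order terms (Theorem 1), and prove that the strategy is asymptotically minimax among all encodings at every subsampling rate (Theorem 2). We find the corresponding limit for proper learners (Theorem 3) and show that a single ERM call can go below it when cascaded with the pilot (Theorem 4). Finally, we show that independent subsampling is optimal for every loss on finite alphabets (Theorem 5).

## 2. Derivation of the Optimal Strategy

We begin informally. Consider the examples on which the pilot errs with probability $r$. Overriding the pilot on a set of them helps only if the set contains more mistakes than correct predictions. At worst, then, the contested set consists of all the mistakes and equally many correct examples. The sampler can see the mistakes. It cannot tell which correct examples are contested, since that depends on the unknown hypotheses, so each is contested with probability $r/(1-r)$. Neyman allocation suggests keeping correct examples $\sqrt{r/(1-r)}$ times as often as mistakes. This turns out to be exactly right.

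### 2.1 The Compression Problem

Examples $(X,Y)$ are drawn from a distribution $D$. A loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is fixed and extended linearly to distributions on the action set $\mathcal A$. For a possibly randomized predictor $g$, write $\ell_g(x,y)=\ell(g(x),y)$ and $L(g)=\mathbb E_D\ell_g$. The hypothesis set $\mathcal H$ has at most $N$ members, where $N\ge2$, and $h^*$ minimizes $L$ over it. By *excess risk* we mean $\mathbb E L(g)-L(h^*)$.

The pilot is fixed in advance. It assigns a value $j(x)$ to each instance, and its prediction $\tilde h(x)$ is a function of that value. Put $J=j(X)$ and $R=L(\tilde h)$. We call $(j(x),y)$ the *type* of an example, and the law $\pi$ of $(J,Y)$ the *profile* of the pilot.

**Definition 1 (Scheme).** An encoder sees $n$ i.i.d. examples, but not $\mathcal H$, and emits one of $(|\mathcal X||\mathcal Y|+1)^m$ messages. A learner sees the message and $\mathcal H$, and outputs a predictor. Both know the pilot, $\pi$ and the size parameters, and they may share randomness. We write $\mathcal E$ for the infimum over schemes of the largest excess risk over all $D$ with profile $\pi$ and all $\mathcal H\ni\tilde h$ with $|\mathcal H|\le N$. We write $\mathcal E_{\rm prop}$ when the output must lie in $\mathcal H$.

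The message can hold any $m$ examples, real or synthetic, or any other sketch of that length. Our lower bounds are unchanged if it carries $o(m\ln|\mathcal X|)$ further bits, for instance for weights.

A *design* is a function $P(x,y)\in(0,1]$. It defines the encoder that keeps each example independently with probability $P(x,y)$. We write $\mathcal E_P$ for the minimax excess risk when the encoder is fixed to be this one.

Asymptotic statements refer to the following regime.

> **(A)** The sets $\mathcal A$, $\mathcal Y$ and the set $\mathcal J$ of pilot values are finite and fixed. The profile $\pi$ is fixed and has full support. The instance space is $\mathcal X=\mathcal J\times[M]$, and $j$ is the first coordinate. As $n\to\infty$,
> $$m/n\to\rho\in(0,1],\qquad N\to\infty,\qquad \ln N=O(n),\qquad \ln M/\ln n\to\infty .$$

The last condition says that an example takes many more bits to write down than its row number.

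### 2.2 The Sampling Strategy

Take $\mathcal A=\mathcal Y=\{\pm1\}$ with the 0-1 loss. Let $\tilde h=\operatorname{sign}f$ for a real score $f$, with $\operatorname{sign}0=1$, and put $Z=\mathbb E e^{-Yf(X)}$. The score is *calibrated* if
$$f=\tfrac12\ln\frac{\Pr(Y=1\mid J)}{\Pr(Y=-1\mid J)}.$$
In that case $r=\Pr(Y\ne\tilde h(X)\mid J)$ satisfies $r\le1/2$, $\ e^{-|f|}=\sqrt{r/(1-r)}$ and $Z=2\,\mathbb E\sqrt{r(1-r)}$.

We will see that the quality of a design is measured by
$$V(P)=\mathbb E\left[\mathbf 1\{Y\ne\tilde h(X)\}\left(\frac1{P(X,1)}+\frac1{P(X,-1)}\right)\right].$$
Small sampling probabilities are charged only where the pilot makes mistakes. This is why no floor is needed.

**Definition 2 (Sampling Strategy).** For $\lambda>0$, let
$$\tilde\ell(x,y)=\min\{1,e^{-yf(x)}\},\qquad P_\lambda=\min\{1,\lambda\tilde\ell\}.$$

For a calibrated score,
$$V(P)=\mathbb E[\tilde\ell^{\,2}/P],\qquad \mathbb E\tilde\ell=R+Z/2 \tag{1}$$
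whenever $P$ depends only on the type. Minimizing $V(P)$ at fixed $\mathbb EP$ then leads to $P_\lambda$. The first guarantee does not require calibration.

**Theorem 1.** *Let $D$, $f$ and $\mathcal H$ be arbitrary, with $|\mathcal H|\le N$, and subsample with $P_\lambda$ for some $\lambda\le1$. There is a learner, using no knowledge of $D$, whose excess risk conditional on the subsample having $k\ge1$ examples is at most*
$$\left(R+\frac Z2\right)\sqrt{\frac{\ln N}{2k}}.$$

**Theorem 2.** *Assume (A), $\ln N=o(n)$, and that $f$ is calibrated. Every fixed design $P$ that depends only on the type satisfies*
$$\mathcal E_P\sim\sqrt{\frac{V(P)\ln N}{2n}}.$$
*If $\lambda$ is chosen so that $\mathbb EP_\lambda=\rho$, then*
$$\mathcal E\sim\sqrt{\frac{V(P_\lambda)\ln N}{2n}},$$
*and this is attained by subsampling with $P_\lambda$ and stopping once $m$ examples are kept. In particular, for $\rho\le R+Z/2$,*
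$$\mathcal E\sim\left(R+\frac Z2\right)\sqrt{\frac{\ln N}{2m}}.$$

All proofs are in the appendix.

The distribution-free benchmark for the full sample is $\sqrt{\ln N/(2n)}$. By Theorem 2 it can be matched at the rate $\rho=(R+Z/2)^2$ and at no smaller rate. Since $R\le Z/2\le\sqrt{R(1-R)}$, this threshold lies between $4R^2$ and $2R$. The lower end is approached when the pilot is nearly certain outside a region of mass about $2R$. Two pilots with the same error rate can therefore permit very different amounts of compression. At $\rho=1$ the theorem gives the sharper full-sample value $\sqrt{R\ln N/n}$.

### 2.3 Subsequent ERM

None of this gain is available to ERM alone, or to any other proper learner.

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$\mathcal E_{\rm prop}\sim\sqrt{\frac{2R(1-R)\ln N}{m}},$$
*and this is attained by unweighted ERM on a uniform subsample.*

The obstacle is that a selected hypothesis may hide its errors where few examples were kept. Those are the places where the pilot is reliable, so we can let the pilot predict there. This also avoids the exponential weights over $\mathcal H$ that Theorem 1 uses.

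Let $Q_i$ indicate that example $i$ is kept, and let $P_i=P(X_i,Y_i)$.

**Theorem 4.** *Let the loss be any function with values in $[0,1]$, let $P$ be a design with $P(x,y)\ge p(x)>0$, and let $\eta>0$. Let $\hat h$ minimize $\sum_i Q_i\ell_h(X_i,Y_i)/P_i$ over $\mathcal H$. Let $g$ predict $\hat h(x)$ with probability*
$$\phi(x)=\frac{1-e^{-\eta/p(x)}}{\eta/p(x)}$$
*and $\tilde h(x)$ otherwise. Then*
$$\mathbb EL(g)-L(h^*)\le\frac{\ln N}{\eta n}+\frac\eta2\,\mathbb E\frac{\ell_{\tilde h}(X,Y)}{p(X)}. \tag{2}$$
*For the 0-1 loss and the design $P_\lambda$ with $\lambda\le1$ and expected subsample size $m$, the choices $p=\lambda e^{-|f|}$ and $\eta=\lambda\sqrt{2\ln N/m}$ give*
$$\mathbb EL(g)-L(h^*)\le(R+Z)\sqrt{\frac{\ln N}{2m}}.$$
*If the weights $1/P_i$ are replaced by $\ln(1+\eta/P_i)$, and $\phi$ by $1/(1+\eta/p)$, then with probability at least $1-2\delta$,*
$$L(g)-L(h^*)\le\frac{\ln(N/\delta^2)}{\eta n}+\eta\,\mathbb E\frac{\ell_{\tilde h}(X,Y)}{p(X)}.$$

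The training step behind (2) is the importance-weighted ERM of Mineiro and Karampatziakis. When $p=\lambda e^{-|f|}$, the function $\phi$ decreases with $|f|$. Thus $g$ is a two-stage cascade that trusts the pilot whenever its margin exceeds a random threshold. Its bound is less than twice the bound of Theorem 1.

### 2.4 General Losses

We return to an arbitrary loss on finite alphabets, and allow $\ln N$ to be proportional to $n$. The following object plays the role of the test channel in rate–distortion theory.

**Definition 3 (Test Model).** A test model consists of

- a finite-valued variable $U$, drawn from a kernel $\omega(u\mid j,y)$ given $(J,Y)\sim\pi$;
- *decoy* distributions $\theta_{j,u}$ on $\mathcal A$;
- *planted* distributions $\nu_{j,u,y}\ll\theta_{j,u}$ on $\mathcal A$.

Let $B=\min_a\mathbb E\,\ell(a(J,U),Y)$, the minimum being over functions of $(J,U)$. Define
$$\Delta=B-\mathbb E\,\ell(\nu_{J,U,Y},Y),$$
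$$\kappa(j,y)=\sum_u\omega(u\mid j,y)\,\mathrm{KL}(\nu_{j,u,y}\,\|\,\theta_{j,u}),$$
$$K_\rho=\max\big\{\mathbb E[P\kappa]\;:\;P:\mathcal J\times\mathcal Y\to[0,1],\ \mathbb EP\le\rho\big\}.$$

One should picture a single planted hypothesis among many decoys. The variable $U$ is what the hypothesis set as a whole reveals about an example. Then $\Delta$ is the value of identifying the planted hypothesis, and $\kappa$ is the evidence about its identity in one example.

**Theorem 5.** *Assume (A) and $\ln N/n\to\alpha>0$. Then*
$$\mathcal E\to\mathcal D(\alpha,\rho):=\sup\{\Delta:\text{test models with }K_\rho<\alpha\}.$$
*The limit is approached arbitrarily closely by subsampling with a design that depends only on the type, stopped once $m$ examples are kept.*

## 3. Comparison of Strategies

We report no experiments, but the theorems allow exact worst-case comparisons. By Theorem 2, a design $P$ with expected subsample size $m$ and its best learner has excess risk asymptotic to $\sqrt{C\ln N/(2m)}$, where $C=V(P)\,\mathbb EP$. The number of examples needed for a given accuracy is proportional to $C$.

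| Reduction | Learner | $C$ |
|---|---|---|
| best possible | best proper | $4R(1-R)$ |
| uniform | best possible | $2R$ |
| equal numbers of mistakes and correct examples | best possible | $2R$ |
| local case-control | best possible | $\mathbb E[2r(1-r)]\;\mathbb E[1/(1-r)]\ \ge R$ |
| $P_\lambda$ with $\lambda\le1$ | best possible | $(R+Z/2)^2$ |

In the third row, $P$ is proportional to $1-R$ on mistakes and $R$ on correct examples. In the fourth it is proportional to $1-r$ and $r$.

For a constant pilot, the third row is the usual practice of balancing the classes. Its worst case equals that of uniform subsampling. The optimal subsample has $\sqrt{(1-R)/R}$ frequent examples for each rare one, and for small $R$ it can be about half as large.

An informative score helps much more. Suppose that $r=1/2$ on $0.2\%$ of the examples and $r=10^{-6}$ on the rest. Then $R\approx10^{-3}$ and $(R+Z/2)^2\approx9\cdot10^{-6}$. For the same guarantee, local case-control sampling needs more than 100 times as many examples as $P_\lambda$. Any scheme with a proper learner needs more than 400 times as many.

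## 4. Conclusion

Loss-proportional subsampling, with the clipped exponential loss, is a minimax optimal way to compress classification data for an unknown hypothesis set. Its advantage over uniform subsampling appears only with an improper learner, and a cascade with the pilot is optimal up to a factor of two.

Our lower bounds are asymptotic, use unstructured hypothesis sets, and give the learner no unlabeled data beyond the message. Knowledge of the hypothesis set or of the marginal distribution may allow further compression. We have not determined the constant for infinite classes.

## 5. Appendix (Proofs)

For a distribution $\theta$ on $\mathcal A$ and $t>0$, define
$$\operatorname{mix}_t(\theta,y)=-t\ln\sum_a\theta(a)e^{-\ell(a,y)/t}\in[0,1].$$
Hoeffding's lemma and the Gibbs variational formula give, respectively,
$$\operatorname{mix}_t(\theta,y)\ge\ell(\theta,y)-\frac1{8t}, \tag{3}$$
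$$\operatorname{mix}_t(\theta,y)=\min_{\nu\ll\theta}\{\ell(\nu,y)+t\,\mathrm{KL}(\nu\|\theta)\}. \tag{4}$$
We also use the minimax theorem for a biaffine function on two finite-dimensional convex sets, one of which is compact.

Conditional on their number, the examples kept by a design $P$ are i.i.d. with density $P/\mathbb EP$ relative to $D$. If $\mathbb EP$ is fixed, Hoeffding's inequality shows that their number is $(1+o(1))\,n\,\mathbb EP$ outside an event of probability $o(1/n)$. Under (A), both facts survive stopping at $m$ examples, provided that $\mathbb EP\le\rho$.

Let $t(x,y)$ be positive and bounded. Call $c(x,y)$ an *offset* for $t$ if, for every $x$ and $\theta$, some distribution $q_x(\theta)$ on $\mathcal A$ satisfies
$$\ell(q_x(\theta),y)\le\operatorname{mix}_{t(x,y)}(\theta,y)+c(x,y)\qquad\text{for all }y.$$

**Lemma 1.** *Let $c$ be an offset for $t$. From $k$ i.i.d. examples with density $t/\mathbb Et$ relative to $D$, a learner can attain excess risk at most $\mathbb Ec+(\mathbb Et)\ln N/k$.*

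*Proof.* Write $t_i=t(x_i,y_i)$. Before example $i$, give each $h\in\mathcal H$ probability proportional to $\exp(-\sum_{s<i}\ell_h(x_s,y_s)/t_s)$, and let $\theta_i(x)$ be the resulting law of $h(x)$. Put $g_i(x)=q_x(\theta_i(x))$ and output $g=\frac1k\sum_ig_i$. The normalizing constants telescope, so
$$\sum_{i=1}^k\frac{\operatorname{mix}_{t_i}(\theta_i(x_i),y_i)}{t_i}
=-\ln\frac1{|\mathcal H|}\sum_h e^{-\sum_i\ell_h(x_i,y_i)/t_i}
\le\ln N+\sum_{i=1}^k\frac{\ell_{h^*}(x_i,y_i)}{t_i}.$$
Under the sampling distribution, $F/t$ has mean $\mathbb E_DF/\mathbb Et$ for any bounded $F$. Also $\theta_i$ is independent of example $i$. Taking expectations and multiplying by $\mathbb Et/k$ gives
$$\frac1k\sum_i\mathbb E\,\mathbb E_D\operatorname{mix}_{t(X,Y)}(\theta_i(X),Y)\le L(h^*)+\frac{(\mathbb Et)\ln N}{k}.$$
The left side is at least $\mathbb EL(g)-\mathbb Ec$. ∎

**Lemma 2.** *For the binary 0-1 loss, every $t$ has an offset $c$ with $\mathbb Ec=V(t)/8$.*

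*Proof.* Fix $x$ and $\theta$. Put $a=\tilde h(x)$, $t_+=t(x,a)$ and $t_-=t(x,-a)$. Predict $-a$ with probability $q=\operatorname{mix}_{t_+}(\theta,a)$. If $y=a$, the loss is $q$ and the offset $0$ suffices. If $y=-a$, two applications of (3) bound the loss by
$$1-q\le\theta(a)+\frac1{8t_+}\le\operatorname{mix}_{t_-}(\theta,-a)+\frac1{8t_+}+\frac1{8t_-}.$$
So $c(x,y)=\mathbf 1\{y\ne a\}(1/t_++1/t_-)/8$ is an offset. ∎

All our lower bounds come from the next lemma.

**Lemma 3.** *Assume (A) and put $\sigma=\sqrt{\ln N/n}$. Take test models in which $\omega$ and $\theta$ are fixed, while $\nu$ may depend on $n$ and satisfies $\nu/\theta=1+O(\sigma)$ on the support of $\theta$.*

*(a) If $\limsup nK_\rho/\ln N<1$, then $\mathcal E\ge\Delta-o(\sigma)$.*

*(b) If, in addition, $\mathbb E\ell(\theta_{J,U},Y)=R$, then $\mathcal E_{\rm prop}\ge R-\mathbb E\ell(\nu_{J,U,Y},Y)-o(\sigma)$.*

*(c) If $P$ is a fixed design on types and $\limsup n\mathbb E[P\kappa]/\ln N<1$, then $\mathcal E_P\ge\Delta-o(\sigma)$.*

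*Proof.* We bound the average excess risk over a random instance. All estimates are uniform over schemes.

*Step 1: the instance.* Let $\mathcal U$ be the range of $U$. Build a table $T$ with one independent row for each $x=(j,z)\in\mathcal X$. The row contains a uniform $u(x)\in\mathcal U$ and values $h_1(x),\dots,h_{N-1}(x)$ drawn i.i.d. from $\theta_{j,u(x)}$. Let $\mathcal H=\{\tilde h,h_1,\dots,h_{N-1}\}$. Define
$$b(x,y)=|\mathcal U|\,\omega(u(x)\mid j,y),\qquad
\xi_i(x,y)=\frac{\nu_{j,u(x),y}(h_i(x))}{\theta_{j,u(x)}(h_i(x))},\qquad \xi_0=1,$$
and the measures
$$\mu_i(x,y)=\frac{\pi(j,y)}{M}\,b(x,y)\,\xi_i(x,y).$$
At each $(x,y)$, both $b$ and $b\xi_i$ have mean $1$ and are bounded by a constant $C\ge1$. Put $v_i=b(\xi_i-1)$, and take inner products with respect to the probability measure $\pi(j,y)/M$. Then $\|v_i\|\le C'\sigma$ for a constant $C'$.

Let $\epsilon=M^{-1/3}$. Call the table *good* if each of the following is within $\epsilon$ of its mean, for all $i,i'\ge1$:

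1. the $\mu_i$-mass of each type, whose mean is its $\pi$-mass;
2. the integral $\mu_i(\ell_{h_{i'}})$, whose mean is $\mathbb E\ell(\nu_{J,U,Y},Y)$ if $i=i'$ and $\mathbb E\ell(\theta_{J,U},Y)$ otherwise;
3. $\min_g\mu_0(\ell_g)=\sum_x\min_a\sum_y\mu_0(x,y)\ell(a,y)$, whose mean is $B$;
4. $\langle v_i,v_{i'}\rangle$ for $i\ne i'$, whose mean is $0$.

Each is a sum of $O(M)$ independent terms of size $O(1/M)$. By Hoeffding's inequality, the table is bad with probability at most $O(N^2)e^{-\Omega(M^{1/3})}=o(\sigma)$. Note also that $n\epsilon\to0$ and $\epsilon=o(\sigma^2)$.

On a good table, obtain $D_i$ by rescaling $\mu_i$ on each type so that its profile is exactly $\pi$. The rescaling factors are $1+O(\epsilon)$. On a bad table, let $D_i$ be any distribution with profile $\pi$. Draw $I$ uniformly from $[N-1]$ and set $D=D_I$.

*Step 2: a good predictor nearly identifies $I$.* Fix $\delta>0$. For a good table and the learner's output $g$, let
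$$\mathcal I=\{i:\langle v_i,\ell_g\rangle<-\delta\sigma\}.$$
Since $\|\ell_g\|\le1$,
$$(|\mathcal I|\delta\sigma)^2\le\Big\|\sum_{i\in\mathcal I}v_i\Big\|^2\le|\mathcal I|(C'\sigma)^2+|\mathcal I|^2\epsilon .$$
Hence $|\mathcal I|\le2(C'/\delta)^2$ for large $n$. On bad tables put $\mathcal I=\emptyset$.

On a good table, the identity $\mu_I(\ell_g)=\mu_0(\ell_g)+\langle v_I,\ell_g\rangle$ gives
$$L(g)-L(h_I)\ge\Delta+\langle v_I,\ell_g\rangle-O(\epsilon).$$
The average excess risk is therefore at least
$$\Delta-\delta\sigma-C'\sigma\Pr(I\in\mathcal I)-o(\sigma).$$

For (b), let $\mathcal I$ instead consist of one index of the output hypothesis, or be empty if the output is $\tilde h$. If the table is good and $I\notin\mathcal I$, the output has risk $R+O(\epsilon)$. Its risk is never below $L(h^*)$, and $R-\mathbb E\ell(\nu_{J,U,Y},Y)=O(\sigma)$.

All three parts now follow from one claim: *a list $\mathcal I$ of bounded size, computed from the message, the table and the scheme's randomness, contains $I$ with probability $o(1)$.*

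*Step 3: every message resembles a subsample.* Condition on the scheme's randomness and on the types $\tau_1,\dots,\tau_n$ of the examples. These are independent of $(T,I)$, because every $D_i$ has the same profile. Writing $x_s=(j_s,z_s)$, the message is now a function of $z\in[M]^n$. Let $\Omega\subset[M]^n$ be the set of tuples with distinct entries.

A *cell* is a nonempty set $F\subseteq\Omega$, together with a set $S\subseteq[n]$, such that the message and $z_S$ are constant on $F$ and
$$\Pr_{z\text{ uniform on }F}(z_{S'}=w)\le n^{-3|S'|}\qquad\text{for all }S'\subseteq[n]\setminus S\text{ and all }w. \tag{5}$$

In case (c), let $S$ be the set of kept indices, which the conditioning has fixed. Partition $\Omega$ according to $z_S$. The parts are cells, since $M-n\ge n^3$.

For a general encoder with $W$ messages, treat each message in turn. Let $G$ be the set of tuples in $\Omega$ that produce it and have not yet been assigned to a cell. While $|G|>M^n/(nW)$, choose an inclusion-maximal $S$ for which some value $w$ of $z_S$ occurs in at least a fraction $n^{-3|S|}$ of $G$. The empty set qualifies, so such an $S$ exists. Remove $F=\{z\in G:z_S=w\}$ from $G$. Maximality gives (5). Moreover,
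$$M^{n-|S|}\ge|F|\ge n^{-3|S|}\frac{M^n}{nW},\qquad\text{so}\qquad
|S|\le\frac{\ln(nW)}{\ln(M/n^3)}=(1+o(1))m.$$
This uses only $\ln W\le(1+o(1))m\ln M$. In total, at most $M^n/n$ tuples of $\Omega$ remain unassigned.

For a cell, let $P_S(\tau)=|\{s\in S:\tau_s=\tau\}|/(n\pi(\tau))$. By the law of large numbers, with probability $1-o(1)$ over the conditioning, every cell satisfies $P_S\le1+o(1)$ and $\mathbb EP_S\le\rho+o(1)$ in the general case, and $P_S=(1+o(1))P$ in case (c). The hypotheses of the lemma then provide a fixed $\gamma>0$ such that every cell satisfies
$$\sum_{s\in S}\kappa(\tau_s)=n\,\mathbb E[P_S\kappa]\le(1-2\gamma)\ln N. \tag{6}$$

*Step 4: the examples outside $S$ reveal almost nothing.* Let $\mathbb Q$ be the law under which $T$ and $I$ are as above and $z$ is independent of them and uniform on $[M]^n$. On good tables, the true law of $(T,I,z)$ has density $(1+o(1))\Lambda$ relative to $\mathbb Q$, where
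$$\Lambda=\prod_{s=1}^n b(x_s,y_s)\,\xi_I(x_s,y_s).$$
For each $z\in\Omega$ the factors come from different rows, so $\Lambda$ has mean $1$ over $T$. The unassigned tuples of $\Omega$ thus have true probability $o(1)$. So does the complement of $\Omega$, because on good tables each $D_i$, conditioned on a type, has atoms of size $O(1/M)$. It remains to prove, uniformly over cells, that
$$\mathbb E_{\mathbb Q}[\Lambda\mathbf 1\{I\in\mathcal I\}\mid z\in F]=o(1).$$

Fix a cell. On it, $\mathcal I$ is a function of $T$ alone. Split $\Lambda=\Lambda_S\Lambda_{S^c}$, and let $\Gamma(T,I)$ be the average of $\Lambda_{S^c}$ over $z\in F$. Given $I$, the variables $\Lambda_S$ and $\Gamma$ depend on disjoint rows. They are therefore independent, and each has mean $1$.

Draw $z$ and $z'$ independently and uniformly from $F$, and let $d$ be the number of values shared by $z_{S^c}$ and $z'_{S^c}$. In the expectation of $\Lambda_{S^c}(z)\Lambda_{S^c}(z')$, a row used once contributes a factor $1$, and a row used twice contributes at most $C$. By (5), $\mathbb E\binom dk\le\binom nk n^k n^{-3k}$. Hence
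$$\mathbb E[\Gamma^2\mid I]\le\mathbb E\,C^d=\sum_k(C-1)^k\,\mathbb E\binom dk\le\left(1+\frac{C-1}{n^2}\right)^n=1+o(1).$$
It follows that $\mathbb E[\Lambda_S|\Gamma-1|]=o(1)$, and we may replace $\Lambda$ by $\Lambda_S$.

*Step 5: the examples in $S$ reveal too little.* Write $\Lambda_S=b_S\xi_S$, separating the factors $b$ from the factors $\xi_I$. Then
$$\mathbb E[\Lambda_S\mathbf 1\{I\in\mathcal I\}]\le N^{1-\gamma}\,\mathbb E[b_S\mathbf 1\{I\in\mathcal I\}]+\mathbb E[\Lambda_S\mathbf 1\{\xi_S>N^{1-\gamma}\}].$$
The first term is $O(N^{-\gamma})$, since $I$ is independent of $(b_S,\mathcal I)$, the list has bounded size, and $\mathbb Eb_S=1$.

The second term is a probability under the law with density $\Lambda_S$. Under that law the pairs $(u(x_s),h_I(x_s))$, $s\in S$, are independent and are drawn from $\omega$ and $\nu$. So $\ln\xi_S$ has mean $\sum_{s\in S}\kappa(\tau_s)$. The inequality $\xi\ln^2\xi\le(\xi-1)^2$ shows that its variance is $O(n\sigma^2)=O(\ln N)$. By (6) and Chebyshev's inequality, the second term is $O(1/\ln N)$. This proves the claim. ∎

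**Proof of Theorem 1.** Split $Z=Z_++Z_-$, where
$$Z_+=\mathbb E[e^{-|f(X)|}\mathbf 1\{Y=\tilde h(X)\}],\qquad Z_-=\mathbb E[e^{|f(X)|}\mathbf 1\{Y\ne\tilde h(X)\}].$$
Then $\mathbb E\tilde\ell=R+Z_+$ and $V(\tilde\ell)=R+Z_-$. Apply Lemmas 1 and 2 with $t=\tilde\ell/\eta$ and $\eta=\sqrt{8\ln N/k}$. The excess risk is at most
$$\frac\eta8(R+Z_-)+\frac{(R+Z_+)\ln N}{\eta k}=(2R+Z)\sqrt{\frac{\ln N}{8k}}.\qquad∎$$

**Proof of Theorem 2.** For the upper bounds, apply Lemmas 1 and 2 with $t=P/\eta$ and optimize $\eta$. With $k$ examples this gives $\sqrt{V(P)\,\mathbb EP\,\ln N/(2k)}$. Now substitute $k=(1+o(1))\,n\,\mathbb EP$.

For the lower bounds, let $U\in\{0,1\}$ with $\Pr(U=1\mid J,Y)=\tilde\ell^{\,2}$. Given $U=0$, the pilot is correct. Given $J$ and $U=1$, the two labels are equally likely, by calibration. On $U=0$, let $\theta$ and $\nu$ both follow the pilot. On $U=1$, let $\theta$ be uniform and let $\nu$ output the true label with probability $(1+\beta/P)/2$, where
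$$\beta=(1-\delta)\sqrt{\frac{2\ln N}{nV(P)}}$$
and $\delta\in(0,1)$ is fixed. Then $\beta\to0$ and $\nu/\theta=1+O(\sigma)$. Using (1),
$$\Delta=\frac\beta2V(P)=(1-\delta)\sqrt{\frac{V(P)\ln N}{2n}},\qquad
\kappa=(1+o(1))\frac{\beta^2\tilde\ell^{\,2}}{2P^2}.$$
Thus $n\mathbb E[P\kappa]/\ln N\to(1-\delta)^2$. Lemma 3(c), followed by $\delta\to0$, gives the bound on $\mathcal E_P$.

For $P=P_\lambda$ we have
$$\tilde\ell^{\,2}/P_\lambda^2=\lambda^{-2}+(\tilde\ell^{\,2}-\lambda^{-2})_+,$$
and the last term vanishes unless $P_\lambda=1$. So every $P'$ with values in $[0,1]$ and $\mathbb EP'\le\rho$ satisfies
$$\mathbb E[P'\tilde\ell^{\,2}/P_\lambda^2]\le\rho\lambda^{-2}+\mathbb E(\tilde\ell^{\,2}-\lambda^{-2})_+=\mathbb E[\tilde\ell^{\,2}/P_\lambda]=V(P_\lambda).$$
Hence $nK_\rho/\ln N\to(1-\delta)^2$ as well, and Lemma 3(a) gives the bound on $\mathcal E$.

Finally, if $\rho\le R+Z/2$, then $\lambda=\rho/(R+Z/2)\le1$ is a valid choice, and $V(P_\lambda)=(R+Z/2)^2/\rho$. ∎

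**Proof of Theorem 3.** For the lower bound take $U=Y$. Let $\theta$ output $-U$ with probability $R$, and let $\nu$ do so with probability $R-\beta$, where $\beta=(1-\delta)\sqrt{2R(1-R)\ln N/m}$. Then $\kappa=(1+o(1))\beta^2/(2R(1-R))$ on every type, so $nK_\rho/\ln N\to(1-\delta)^2$. Lemma 3(b) gives $\mathcal E_{\rm prop}\ge\beta-o(\sigma)$. Let $\delta\to0$.

For the upper bound, let $\hat h$ minimize the empirical risk $\hat L$ on $m$ uniformly chosen examples. Put $L^*=L(h^*)\le R\le1/2$ and $v=\mathbb EL(\hat h)$. For $\eta>0$, the function $\Phi(s)=-\ln(1-s+se^{-\eta})$ is convex, and
$$\mathbb E\exp\big(m[\Phi(L(h))-\eta\hat L(h)]\big)=1\qquad\text{for each }h.$$
Sum over $h$, apply Jensen's inequality, and use $\mathbb E\hat L(\hat h)\le L^*$. This gives $\Phi(v)-\eta L^*\le\ln N/m$. The supremum over $\eta$ is a binary relative entropy, so
$$\frac{\ln N}m\ge\mathrm{kl}(L^*\|v)=\int_{L^*}^v\frac{s-L^*}{s(1-s)}\,ds\ge\frac{(v-L^*)^2}{2\,(R(1-R)+v-L^*)}.$$
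Therefore $v-L^*\le\sqrt{2R(1-R)\ln N/m}+2\ln N/m$. ∎

**Proof of Theorem 4.** The function $\varphi(s)=(1-e^{-s})/s$, with $\varphi(0)=1$, is decreasing and satisfies $1-\varphi(s)\le s/2$. Since $\ell_h/P\le1/p$,
$$\mathbb Ee^{-\eta Q\ell_h/P}=1-\eta\,\mathbb E_D[\ell_h\,\varphi(\eta\ell_h/P)]\le e^{-\eta\mathbb E_D[\phi\ell_h]}.$$
With $\hat L(h)=\frac1n\sum_iQ_i\ell_h(X_i,Y_i)/P_i$, it follows that
$$\mathbb E\sum_h\exp\big(\eta n(\mathbb E_D[\phi\ell_h]-\hat L(h))\big)\le N.$$
Jensen's inequality and $\mathbb E\hat L(\hat h)\le L(h^*)$ give
$$\mathbb E\,\mathbb E_D[\phi\ell_{\hat h}]\le L(h^*)+\frac{\ln N}{\eta n}.$$
Now (2) follows from $L(g)=\mathbb E_D[\phi\ell_{\hat h}]+\mathbb E_D[(1-\phi)\ell_{\tilde h}]$.

For $P_\lambda$ we have $m=n\lambda(R+Z_+)$ and $\mathbb E[\ell_{\tilde h}/p]=Z_-/\lambda$. The two terms of (2) become $(R+Z_+)\sqrt{\ln N/(2m)}$ and $Z_-\sqrt{\ln N/(2m)}$.

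For the last statement put $w=\ln(1+\eta/P)$ and $\phi=1/(1+\eta/p)$. Convexity in $\ell_h\in[0,1]$ gives
$$\mathbb Ee^{Qw\ell_h}\le e^{\eta L(h)},\qquad \mathbb Ee^{-Qw\ell_h}\le e^{-\eta\mathbb E_D[\phi\ell_h]}.$$
Apply Markov's inequality to the first bound for $h^*$, and to the second for every $h$. With probability at least $1-2\delta$,
$$\eta n\,\mathbb E_D[\phi\ell_{\hat h}]-\ln\frac N\delta\le\sum_iQ_iw_i\ell_{\hat h}(X_i,Y_i)\le\sum_iQ_iw_i\ell_{h^*}(X_i,Y_i)\le\eta nL(h^*)+\ln\frac1\delta.$$
The result follows because $1-\phi\le\eta/p$. ∎

**Proof of Theorem 5.** Here $\sigma\to\sqrt\alpha$, so Lemma 3(a) applies to every fixed test model with $K_\rho<\alpha$. This gives $\liminf\mathcal E\ge\mathcal D$, where $\mathcal D=\mathcal D(\alpha,\rho)$.

For the upper bound we first construct a design. Appending an independent coin to $U$ mixes two test models and averages their values of $(\Delta,\kappa)$. The attainable pairs $(\Delta,\kappa)$ therefore form a convex set, which contains $(0,0)$. Since $K_\rho$ is convex in $\kappa$, the function $\mathcal D(\cdot,\rho)$ is concave, nondecreasing and bounded on $(0,\infty)$. Let $s\ge0$ be a supergradient at $\alpha$. Every test model satisfies
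$$\Delta-sK_\rho\le\mathcal D-s\alpha.$$
By the minimax theorem, there is a single $P_0:\mathcal J\times\mathcal Y\to[0,1]$ with $\mathbb EP_0\le\rho$ such that $\Delta-s\mathbb E[P_0\kappa]\le\mathcal D-s\alpha$ for every test model. Fix $\delta>0$, and put $t=sP_0+\delta\rho$ and $P=t/(s+\delta)$. Then $P$ is a design with $\mathbb EP\le\rho$, and
$$\Delta-\mathbb E[t\kappa]\le\mathcal D-s\alpha\qquad\text{for every test model.} \tag{7}$$

Next we construct an offset. For a distribution $p$ on $\mathcal Y$, define
$$G_j(p)=\sup_\theta\ \min_a\ \sum_yp(y)\big[\ell(a,y)-\operatorname{mix}_{t(j,y)}(\theta,y)\big],$$
and let $\bar G_j$ be the least concave majorant of this bounded function. Writing each $\pi(\cdot\mid j)$ as a finite mixture of distributions $p$ is the same as choosing a variable $U$. So (4) and (7) give
$$\sum_j\pi(j)\,\bar G_j(\pi(\cdot\mid j))=\sup_{\text{test models}}\{\Delta-\mathbb E[t\kappa]\}\le\mathcal D-s\alpha.$$
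The point $\pi(\cdot\mid j)$ lies in the relative interior of the simplex. Hence some linear function $p\mapsto\sum_yp(y)c(j,y)$ dominates $\bar G_j$ and equals it at that point. In particular $\mathbb Ec\le\mathcal D-s\alpha$. For every $j$ and $\theta$,
$$\max_p\ \min_q\ \sum_yp(y)\big[\ell(q,y)-\operatorname{mix}_{t(j,y)}(\theta,y)-c(j,y)\big]\le0,$$
where $q$ ranges over distributions on $\mathcal A$. Exchanging the maximum and the minimum shows that $c$ is an offset for $t$.

Finally, subsample with $P$ and apply Lemma 1 with $k=(1+o(1))\,n\,\mathbb EP$. The excess risk is at most
$$\mathcal D-s\alpha+(s+\delta)\alpha+o(1)=\mathcal D+\delta\alpha+o(1).$$
Since $\delta$ is arbitrary, the theorem follows. ∎

## References

- Audibert, J.-Y. Fast learning rates in statistical inference through aggregation. *Ann. Statist.*, 2009.
- Ayed, F. and Hayou, S. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. *TMLR*, 2023.
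- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M. How to use expert advice. *J. ACM*, 1997.
- Citovsky, G., DeSalvo, G., Kumar, S., Ramalingam, S., Rostamizadeh, A., and Wang, Y. Leveraging importance weights in subset selection. arXiv:2301.12052, 2023.
- Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. Random oracles and non-uniformity. *EUROCRYPT*, 2018.
- Domingo, C. and Watanabe, O. MadaBoost: a modification of AdaBoost. *COLT*, 2000.
- Fithian, W. and Hastie, T. Local case-control sampling. *Ann. Statist.*, 2014.
- Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *FOCS*, 2017.
- Hanneke, S. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. Data selection for ERMs. arXiv:2504.14572, 2025.
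- Kolossov, G., Montanari, A., and Tandon, P. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563, 2023.
- Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- Liberty, E., Mitzenmacher, M., Thaler, J., and Ullman, J. Space lower bounds for itemset frequency sketches. *PODS*, 2016.
- Mineiro, P. and Karampatziakis, N. Loss-proportional subsampling for subsequent ERM. *ICML*, 2013. arXiv:1306.1840.
- Neu, G. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- Neyman, J. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 1934.
- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- Sawade, C., Landwehr, N., Bickel, S., and Scheffer, T. Active risk estimation. *ICML*, 2010.
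- Ting, D. and Brochu, E. Optimal subsampling with influence functions. *NeurIPS*, 2018.
- Vayness, E. and Sangnier, M. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.
- Vovk, V. Aggregating strategies. *COLT*, 1990.
- Wang, H., Zhu, R., and Ma, P. Optimal subsampling for large sample logistic regression. *JASA*, 2018.
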